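# Inapproximability of Multi-agent Submodular Covering Problems by Truthful-in-Expectation Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract—** A buyer must assign each of $n$ elements to exactly one of $k$ agents, whose monotone submodular costs are private. For two agents, the VCG mechanism is optimal and runs in polynomial time. For three agents, a factor of 3 is achievable if incentives are ignored. We prove that for $k\ge3$, every truthful-in-expectation mechanism with approximation ratio at most $2^{n^{1/20}}$ needs $2^{\Omega(n^{1/40})}$ bits of communication. For explicit coverage costs, such a mechanism cannot run in polynomial time unless NP = RP. The communication bound extends to multi-agent vertex cover, shortest path, perfect matching and spanning tree. The proof shows that any such mechanism can be used to solve smaller instances exactly. The rule that no element is assigned to two agents is essential to these results.

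## 1. INTRODUCTION

Goel, Karande, Tripathi and Wang [9] introduced the following class of problems. There is a ground set, a collection $C$ of feasible subsets, and $k$ agents with normalized monotone submodular cost functions $f_i$. A solution is a member of $C$ together with a partition of it into bundles $S_i$, and it costs $\sum_i f_i(S_i)$. The simplest case is the *reverse auction*, in which only the whole ground set is feasible. They studied vertex cover, shortest path, perfect matching and spanning tree in this model, and proposed mechanism design as a further direction.

A *mechanism* maps reported costs $f$ to a random solution $(S_i(f))_i$ and to expected payments $p_i(f)$. It is *truthful in expectation* if, for all $i$, $f$ and $f_i'$,

$$\mathbb E f_i(S_i(f))-p_i(f)\le \mathbb E f_i(S_i(f_i',f_{-i}))-p_i(f_i',f_{-i}).$$

It has *ratio* $\alpha$ if its expected cost on every profile is at most $\alpha$ times the optimum. Deterministic and universally truthful mechanisms are special cases. We do not assume individual rationality, continuity or any bound on payments. A protocol for the mechanism only has to sample the solution.

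### 1.1. Motivation and Applications

When the agents are network providers or contractors, their costs are private. An approximation algorithm is then useful only if they have a reason to report honestly.

The VCG mechanism gives them one, but it needs an exact optimum. In packing problems, truthfulness in expectation often removes this obstacle with no loss in the ratio [7], [14]. One might hope for the same in submodular covering, where the natural linear programs can be solved with value queries. We show that no polynomial ratio is possible.

### 1.2. Our Results

**Table I. Ratios with polynomially many value queries**

| Problem | Without incentives | Truthful in expectation |
|---|---|---|
| Reverse auction, $k=2$ | 1 | 1 (VCG) |
| Reverse auction, $k\ge3$ | $\min\{k,O(\log n)\}$ [10], [21] | more than $2^{n^{1/20}}$ |
| Vertex cover, $k\ge3$ | $O(\log n)$ [9] | $2^{\Omega(n^{1/20})}$ |
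| Path, matching, tree, $k\ge3$ | $O(n)$ [9] | $2^{\Omega(n^{1/20})}$ |

**Theorem 1.1.** *Let $k\ge3$, and let $C$ have an inclusion-minimal member of size $n$. Every truthful-in-expectation mechanism for $C$ with ratio at most $2^{n^{1/20}}$ needs $2^{\Omega(n^{1/40})}$ bits of communication, and $2^{\Omega(n^{1/40})}$ value queries, in the worst case. This holds even if the mechanism is defined only for costs whose values have $O(n^9)$ bits.*

A matching with $n$ edges gives the bound for vertex cover and perfect matching. A path gives it for shortest path and spanning tree.

Write $\chi_U(S)=1$ if $S\cap U\ne\emptyset$, and $\chi_U(S)=0$ otherwise. An *explicit coverage function* is a listed nonnegative combination of functions $\chi_U$.

**Theorem 1.2.** *Unless NP = RP, no polynomial-time truthful-in-expectation mechanism has ratio at most $2^{n^{1/20}}$ for reverse auctions with $n$ elements and three agents with explicit coverage costs.*

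Both theorems follow from one reduction.

**Theorem 1.3.** *Consider a mechanism as in Theorem 1.1, with $n$ large, and put $q=\lfloor n^{1/20}\rfloor$. Let $f_0,f_1,f_2$ be submodular costs with values in $\{0,\dots,q\}$ on a set $M$ of at most $q$ elements. There is a random profile on which the mechanism's solution contains an optimal partition of $M$ for $f_0,f_1,f_2$ with probability at least $n^{-2}$. Each report depends only on shared randomness and on that agent's own $f_i$. If the $f_i$ are coverage functions, the mechanism need only be defined on coverage functions.*

For intuition, suppose the mechanism minimizes a weighted sum of the agents' costs, using secret random weights. Very expensive extra elements, which we call selectors, reveal whether the weights lie in a given narrow window. We make the true instance matter only in that event, and we rescale it to cancel the weights.

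We do not show that every mechanism has this form. Instead, we derive a differential equation from truthfulness and use it to show that the selectors work for every mechanism.

### 1.3. Related Work

The closest result is due to Nisan and Ronen [16]. For a family of cost minimization problems, they showed that a truthful VCG-based mechanism is either optimal or has unbounded ratio. Our bounds cover mechanisms that are randomized and not VCG-based. Minooei and Swamy [15] gave truthful mechanisms for multidimensional covering problems in which the covering structure is public.

Deterministic scheduling mechanisms for two agents were characterized in [3], [5]. Christodoulou, Koutsoupias and Kovács [2] linked several two-agent instances through one submodular agent. Our layout of a hub and spokes follows theirs.

For forward auctions with submodular bidders, polynomial lower bounds are known for value queries [4], [8] and for succinct inputs [6]. The communication separations of [1], [20] concern constant factors and deterministic mechanisms. A polynomial separation is known for deterministic mechanisms for public projects [18]. We know of no earlier published communication separation for truthful-in-expectation reverse auctions.

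We use the standard fact that an allocation is a gradient of the agent's utility [19]. Potentials for truthful rules are studied in [11]. Equation (4) below is John's equation from integral geometry [12], although we need none of its theory.

## 2. PRELIMINARIES: LOSSES AND THEIR DERIVATIVES

Fix a mechanism of ratio $\alpha\le2^{q+1}$. The *loss* of agent $i$ is $u_i(f)=\mathbb E f_i(S_i(f))-p_i(f)$. Truthfulness gives

$$u_i(f_i',f_{-i})\le u_i(f)+\mathbb E_f[(f_i'-f_i)(S_i)].\tag{1}$$

We shift payments by a function of $f_{-i}$ so that $u_i(0,f_{-i})=0$. By (1), $u_i$ is nondecreasing in $f_i$ and 1-Lipschitz in the maximum norm. Applying (1) in both directions gives *weak monotonicity*: when $f_i$ is replaced by $f_i'$, the expectation of $(f_i'-f_i)(S_i)$ does not increase.

Let $X$ be the minimal member of size $n$. Call agent 0 the *hub* and agents 1 and 2 the *spokes*. Put $H=2^{n^8}$. Each further agent reports cost $H$ for every nonempty bundle. The first three agents add $H$ to the cost of every bundle not contained in $X$. So whenever nobody pays $H$, the solution partitions $X$ among these three.

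To differentiate, we add noise. On $X$, agent $i\in\{0,1,2\}$ reports

$$\varphi_i+\sum_{U\subseteq X,\ 1\le|U|\le7}\lfloor w_{i,U}+\xi_{i,U}\rfloor\,\chi_U .$$

Here $\varphi_i$ is a monotone submodular *main part*, and $w_{i,U}\in[0,H]$. The brackets round down to a multiple of $\omega=2^{-n^9}$. Each $\xi_{i,U}$ is an independent sum of six uniform variables on $[0,\eta]$, where $\eta=2^{-4n}$.

We call $w_{i,\{e\}}$ the *price* of $e$ for agent $i$. An element is *shared* by two agents if its price for the third is $H$. In all our profiles, the main parts and the optimum are at most $2^{O(n^2)}$. From now on, losses and probabilities are averaged over the noise.

**Lemma 2.1.** *Losses and probabilities are $C^4$ functions of $w$. If a quantity is bounded by $\beta$ for every value of the noise, the derivatives of its average of order at most two are $O(\beta/\eta^2)$. Moreover,*

$$\frac{\partial u_i}{\partial w_{i,U}}=\Pr[S_i\cap U\ne\emptyset].\tag{2}$$

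*If agents $i$ and $j$ share an element at prices $a$ and $b$, then*

$$\partial_a u_i+\partial_b u_j=1.\tag{3}$$

*Equations (2) and (3) hold up to errors that, together with their derivatives of order at most two, are below $2^{-n^8/2}$. The same bound holds for the probability of any event on which somebody pays $H$.*

The proof is in the appendix. These errors are never multiplied by more than $2^{O(n^2)}$, so we omit them.

If $|T|\le7$, every function of $S_i\cap T$ is an affine combination of the $\chi_U$ with $U\subseteq T$. Hence (2) gives the following.

**Observation 2.1.** *The expectation of such a function is a constant plus $Du_i$, where $D$ is a fixed directional derivative in the weights of agent $i$.*

## 3. THE RANDOM INSTANCE

Set

$$G=q^5,\quad \delta=1/G,\quad \gamma=1/n,\quad R=nG,\quad K=4^q,\quad \epsilon=2^{-n},\quad \Theta=n^2 .$$

We write $A\lesssim B$ for $A\le B+O(1/n)$, and $A\approx B$ when this holds in both directions. An event is *rare* if its probability is $O(1/n)$. All implied constants are absolute.

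**Elements.** The set $X$ consists of four groups. All weights $w_{i,U}$ not specified here are zero.

- The *main elements* form the set $M$.
- For $i=1,2$, *line $i$* consists of $L=\lfloor n/3\rfloor$ numbered *selectors*, shared by the hub and spoke $i$.
- For each ordered pair $i\ne j$ of the three agents there is a *handle* $h_{ij}$, shared at price 0 for $i$ and $2^n$ for $j$.
- The remaining elements have price 0 for the hub and $H$ for the spokes.

**Selector prices.** Each selector on line $i$ has an independent scale $s=e^\theta$, with $\theta$ uniform on $[(2i-1)\Theta,2i\Theta]$. At *position* $p\in[-\infty,\infty]$, its prices are

$$a=\frac{se^p}{1+e^p}\ \text{ for the hub},\qquad b=\frac{s}{1+e^p}\ \text{ for the spoke}.$$

The *setting* $[j;p,p']$ of a line puts selector $j$ at $p$ and selector $j+1$ at $p'$. All earlier selectors are at $-\infty$ and all later ones at $+\infty$. We abbreviate

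$$\langle j;p\rangle=[j;p,\infty]=[j-1;-\infty,p],\qquad \langle j\rangle=[j;-\infty,\infty].$$

Independently choose $J_i$ uniformly from $\{10,\dots,L-10\}$ and $t_i$ uniformly from $[-q,q]$. The following settings of line $i$, for fixed $\ell$ and $x$, are *admissible*:

- *pure:* $\langle J_i+\ell\rangle$, with $|\ell|\le3$;
- *single:* $\langle J_i+\ell;t_i+x\rangle$, with $|\ell|\le2$ and $|x|\le1/2$;
- *window of width $x$:* $[J_i;t_i,t_i+x]$, with $\gamma\le x\le\delta$.

The selectors numbered $J_i$ and $J_i+1$ are the *keys* $\sigma_i$ and $\tau_i$. Let $W_i$ be the event that the hub holds $\sigma_i$ but not $\tau_i$, and let $W=W_1\cap W_2$.

The *foreign keys* of the agents are $F_0=\{\tau_1,\tau_2\}$, $F_1=\{\sigma_1\}$ and $F_2=\{\sigma_2\}$. Let $F_i'$ be the part of $F_i$ on line 1. An agent is *active* if she holds no foreign key. On $W$, all three agents are active.

**Main parts.** A *test profile* $g=(g_0,g_1,g_2)$ consists of normalized monotone submodular functions on $M$ with values in $\{0,\dots,G\}$. We read $g_i(S)$ as $g_i(S\cap M)$. Let $\rho_0=1$, and for $i=1,2$ let $\rho_i$ be $e^{-t_i}$ rounded to a multiple of $2^{-n}$. Define

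$$\varphi_i=\min\{K,\ \rho_i g_i+\epsilon\chi_M+K\chi_{F_i}\}+\epsilon^2\chi_{M\cup F_i'} .$$

The minimum equals $\rho_ig_i+\epsilon\chi_M$ for an active agent and $K$ for an inactive one.

Finally, choose $c$ uniformly from $\{0,\dots,R\}$ and add to $\varphi_0$ the function

$$(R-c)\big(\chi_{F_0}+\chi_{F_0\cup\{\sigma_1,\sigma_2\}}\big)+c\big(\chi_{F_0\cup\{\sigma_1\}}+\chi_{F_0\cup\{\sigma_2\}}\big).$$

Raising $c$ by one adds exactly $\mathbf 1_W$ to the hub's cost.

The main parts are monotone, submodular and at most $2^{o(n)}$. If $g_i$ is a coverage function, so is $\varphi_i$: enlarge each set in $\rho_ig_i+\epsilon\chi_M$ by $F_i$ and add a suitable multiple of $\chi_{F_i}$.

Unless we say otherwise, expectations include all of these random choices.

## 4. THE SELECTORS

In this section we show that suitable events that are rare in pure settings stay rare in windows. We work on one line $i$ at a time. If $i=2$, line 1 may be in any setting that depends only on $(J_1,t_1)$. If $i=1$, line 2 may be in any admissible setting.

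Let $I_j$ indicate that the hub holds selector $j$ of line $i$. A random variable is *visible on line $i$* if, whenever nobody pays $H$, it equals $Y_0(S_0\cap T)+Y_i(S_i\cap T)$. Here $|T|\le7$ and $Y_0,Y_i=O(1)$, and these may depend on $J_1,J_2$.

Multiplying by $I_j$ preserves visibility, at the cost of adding one element to $T$. The identity of the owner of a main element is visible on both lines, because the three ownership indicators sum to one.

Throughout this section, $j=J_i+\ell$ and $p=t_i+x$, with $|\ell|\le3$ and $|x|\le1$.

**Lemma 4.1.** *If $Y$ is visible on line $i$ and $p+\gamma\le p'\le p+1$, then*

$$\mathbb E_{[j;p,p']}Y+\mathbb E_{\langle j\rangle}Y\approx \mathbb E_{\langle j;p\rangle}Y+\mathbb E_{\langle j+1;p'\rangle}Y .$$

*Proof:* Let $(a,b)$ and $(a',b')$ be the prices of selectors $j$ and $j+1$. Fix all random choices other than their scales and the noise. By (3), both $\partial_a\partial_{b'}u_0$ and $\partial_b\partial_{a'}u_0$ equal $-\partial_b\partial_{b'}u_i$. Likewise, both $\partial_a\partial_{b'}u_i$ and $\partial_b\partial_{a'}u_i$ equal $-\partial_a\partial_{a'}u_0$. By Observation 2.1, $P=\mathbb EY$ satisfies

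$$\partial_a\partial_{b'}P=\partial_b\partial_{a'}P.\tag{4}$$

Write $(a,b)=e^\theta(y,1-y)$ and $(a',b')=e^{\theta'}(z,1-z)$. Then

$$e^\theta\partial_a=\partial_\theta+(1-y)\partial_y,\qquad e^\theta\partial_b=\partial_\theta-y\partial_y,\tag{5}$$

and similarly for the second selector. Equation (4) becomes $(z-y)P_{yz}=P_{y\theta'}-P_{z\theta}$. After averaging over the two scales,

$$(z-y)\bar P_{yz}=A_y-B_z,$$

where $A$ and $B$ are the averages of $P_{\theta'}$ and $P_\theta$. Both are $O(1/\Theta)$, because $P$ is bounded.

Let $y_0<z_0$ correspond to $p$ and $p'$. Then $z_0-y_0=\Omega(\gamma e^{-q})$. For $z\ge z_0$, integration by parts gives

$$\int_0^{y_0}\frac{A_y}{z-y}\,dy=O\Big(\frac1{\Theta(z-y_0)}\Big).$$

The term with $B$ is symmetric. So the integral of $\bar P_{yz}$ over $[0,y_0]\times[z_0,1]$ is $O((q+\log n)/\Theta)=O(1/n)$. The corners of this rectangle are the four settings in the statement. ∎

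**Lemma 4.2.** *Let $Y$ be visible on line $i$, with $|Y|\le1$ and $|T|\le5$.*

*(a) In an admissible pure setting, any given selector of the line goes to the agent with price 0, except on a rare event.*

*(b) $\mathbb E_{[j;p,p+\gamma]}[I_j(1-I_{j+1})]\approx0$.*

*(c) If $Y\ge0$, every admissible single setting satisfies $\mathbb E_{\langle j;p\rangle}Y\lesssim\mathbb E_{\langle j\rangle}Y+\mathbb E_{\langle j-1\rangle}Y$. If in addition $\mathbb EY\approx0$ in all admissible pure settings, then $\mathbb EY\approx0$ in all admissible settings.*

*(d) Suppose that $Y<0$ is rare in all admissible settings and that $\mathbb EY\lesssim0$ in the pure ones. Then $\mathbb EY\lesssim0$ in every window.*

*Proof:* For line 2, (a) follows from the ratio. The optimum is $O(ne^{2\Theta})$, while a misplaced selector costs at least $e^{3\Theta}$. We now derive (b)–(d) from (a) on either line, and prove (a) for line 1 at the end.

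We first claim that

$$\mathbb E_{\langle j;p\rangle}I_j\lesssim\mathbb E_{\langle j+1;p+\gamma\rangle}I_{j+1}.\tag{6}$$

Condition on the pair $(J,t)$ of the other line. Let $\beta(j,p)$ be $\mathbb E_{\langle j;p\rangle}I_j$ when the main parts of the hub and spoke $i$ are deleted. The function $\beta$ does not depend on $(J_i,t_i)$.

Raising the position by $\gamma$ raises the hub's price and lowers the spoke's price, each by $\Omega(\gamma e^{\Theta-q})$. Inserting or deleting a main part changes costs by only $2^{o(n)}$. Apply weak monotonicity to each of the two agents in turn, changing her price and her main part together. It follows that, up to $o(1/n)$, the left side of (6) is at most $\mathbb E\beta(j,p-\gamma)$ and the right side is at least $\mathbb E\beta(j+1,p+2\gamma)$. The two arguments of $\beta$ have distributions within total variation distance $O(1/n)$. This proves (6).

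Put $Z=(1-Y)I_j(1-I_{j+1})$. This variable is visible and nonnegative. It is at most $(1-Y)I_j$ and at most $(1-Y)(1-I_{j+1})$. By (a), $\mathbb E_{\langle j\rangle}Z\approx1-\mathbb E_{\langle j\rangle}Y$. Lemma 4.1 and (6) therefore give

$$0\le\mathbb E_{[j;p,p+\gamma]}Z\lesssim\mathbb E_{\langle j\rangle}Y-\mathbb E_{\langle j;p\rangle}[YI_j]-\mathbb E_{\langle j+1;p+\gamma\rangle}[Y(1-I_{j+1})].\tag{7}$$

Taking $Y=0$ proves (b).

For (c), use (7) at $(j,p)$ to bound $\mathbb E_{\langle j;p\rangle}[YI_j]$, and at $(j-1,p-\gamma)$ to bound $\mathbb E_{\langle j;p\rangle}[Y(1-I_j)]$. Each time we discard one nonnegative expectation. Lemma 4.1 extends the conclusion to windows.

For (d), apply the same argument to $\langle J_i;t_i\rangle$ and $\langle J_i+1;t_i+x\rangle$. Every discarded expectation belongs to an admissible setting, so it is $\gtrsim0$.

It remains to prove (a) for line 1. The misplacement of a selector is determined by the hub's bundle, so it is visible on line 2. When both lines are pure, the optimum is $2^{o(n)}$ and this event is rare. Now apply (c) on line 2. ∎

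## 5. THE MAIN ELEMENTS

We next show that the test costs are essentially incurred only on $W$. We begin with pure settings. Even there the ratio cannot be used directly, because the agents have unavoidable costs such as $K$. The handles let us remove these costs.

Call a test profile *null* if some partition of $M$ has cost zero under it.

**Lemma 5.1.** *Let both lines be pure, and let $e\in M$. The following hold except on a rare event.*

*(a) If an agent holds a foreign key on line 1, she gets $e$.*

*(b) Otherwise, if an agent holds a foreign key on line 2, she gets $e$.*

*(c) Otherwise, if $g$ is null, $e$ goes to an agent $i$ with $g_i(\{e\})=0$.*

*Proof:* Fix all random choices except the noise. Let $O_j$ be the set of keys that have price 0 for agent $j$. For $j=0,1,2$ in turn, replace $\varphi_j$ by

$$\varphi_j^*(S)=\varphi_j((S\cap M)\cup O_j)-\varphi_j(O_j).$$

Let $\Delta$ denote the change caused by one replacement. We claim that $\Delta\Pr[e\in S_i]\approx0$ for every $i$.

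In all these profiles the optimum is $2^{o(n)}$. It stays below $2^{n+1}$ if the zero price of one handle is raised. A misplaced key costs at least $e^\Theta$. Hence agent $j$ gets exactly the keys $O_j$, except with probability $2^{O(n)}e^{-\Theta}$.

On such bundles, $\varphi_j-\varphi_j^*$ is the constant $\varphi_j(O_j)$. By (1), $\Delta u_j$ is within $2^{O(n)}e^{-\Theta}$ of $-\varphi_j(O_j)$ for every value of the noise. By Lemma 2.1, its first and second derivatives are $2^{O(n)}e^{-\Theta}$. Together with (2), this proves the claim for $i=j$.

For $i\ne j$, let $a$ and $b$ be the prices of $h_{ij}$ for $i$ and $j$. Put $P=\Pr[e,h_{ij}\in S_i]$. By Observation 2.1 and (3),

$$|\partial_a\Delta P|=|D\,\partial_b\Delta u_j|\le2^{O(n)}e^{-\Theta}.$$

Integrate over $0\le a\le2^{2n}$. At the upper end, the ratio forces $P\approx0$ both before and after the replacement. At $a=0$, it forces $h_{ij}\in S_i$ except on a rare event, so $P\approx\Pr[e\in S_i]$. The claim follows.

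After the three replacements we can apply the ratio. The noise contributes $O(n^7\eta)$ to the optimum.

- In case (a), the key holder takes $M$ at cost 0, while $e$ costs any other agent at least $\epsilon^2$.
- In case (b), she takes $M$ at cost $\epsilon^2$, while $e$ costs any other agent at least $\epsilon$.
- In case (c), the optimum is $O(\epsilon)$, while a wrong assignment of $e$ costs $\Omega(e^{-q})$.

Each failure therefore has probability $2^{-\Omega(n)}$. ∎

**Lemma 5.2.** *Let both lines be windows, and let $e\in M$.*

*(a) It is rare that $W$ fails and an active agent gets $e$.*

*(b) If $g$ is null and $g_i(\{e\})>0$, it is rare that $W$ holds and $e\in S_i$.*

*Proof:* Consider two kinds of events:

1. a condition on which of $e$ and the four keys the hub holds;
2. the conjunction of a condition on the keys of one line $i$ with a condition on the owner of $e$.

If such an event is rare whenever both lines are pure, then it is rare in all pairs of admissible settings. For the first kind, apply Lemma 4.2(c) on each line. For the second kind, start with line $i$ pure. By Lemma 4.2(a), the event then differs only on a rare event from the empty event or from a condition on the owner of $e$. These are visible on the other line. Apply Lemma 4.2(c) there, and then on line $i$.

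By Lemma 5.1, the following events are thus rare in all admissible settings:

- $B_1$: some agent holds a foreign key on line 1 but does not hold $e$;
- $B_2$: $W_1$ holds, and the hub holds $\tau_2$ but not $e$.

Let $B_3$ be the event that $W_1$ holds and spoke 2 holds $\sigma_2$ but not $e$. This is the event $Y=1$, where

$$Y=\mathbf 1[\sigma_2\in S_2]\,\big(\mathbf 1_{W_1}-\mathbf 1[e\in S_2]\big).$$

The variable $Y$ is visible on line 2. The event $Y=-1$ implies $B_1$, so it is rare.

Consider a pure setting of line 2. If it gives $\sigma_2$ to the hub, then $\mathbb EY\approx0$. Otherwise $\mathbb EY\le\Pr[W_1,\ e\notin S_2]$, which is $O(1/n)$ by Lemma 5.1(b) and Lemma 4.2(c) on line 1. Lemma 4.2(d) now gives $\mathbb EY\lesssim0$ in windows. Hence $B_3$ is rare.

If $W$ fails and none of $B_1,B_2,B_3$ occurs, the owner of $e$ is inactive. This proves (a).

For (b), use the event $W\cap\{e\in S_0\}$ if $i=0$, and $W_i\cap\{e\in S_i\}$ otherwise. Each is of one of the two kinds above. By Lemma 5.1, each is rare when both lines are pure. ∎

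## 6. A COMMON POTENTIAL

In this section both lines are windows. We show that, on $W$, the three agents approximately minimize a single objective. We then deduce Theorem 1.3.

Let line $i$ have variable width $x$, and fix the width of the other line. Take two main parts for the hub that differ by at most $R$ everywhere, and two test functions for spoke $i$. Write $\Delta\Delta$ for the mixed difference over these two choices, and put

$$U(x)=\mathbb E[\Delta\Delta u_0],\qquad V(x)=\mathbb E[e^{t_i+x}\Delta\Delta u_i].$$

By the Lipschitz property, the quantities inside these expectations are $O(R)$ and $O(G)$, respectively.

**Lemma 6.1.** *For $\gamma\le x\le\delta$,*

$$U(x)-V(x)=U(\gamma)-V(\gamma)-\int_\gamma^xV+O(G/n).$$

*Proof:* Apply (3) to $\tau_i$, whose position is $p=t_i+x$. Put $y=e^p/(1+e^p)$, so that $\partial_p=y(1-y)\partial_y$. By (5),

$$\partial_p\Delta\Delta u_0-e^p\partial_p\Delta\Delta u_i=-y\,\partial_\theta(\Delta\Delta u_0+\Delta\Delta u_i).$$

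Since $y\le\min\{1,e^p\}$, the right side averages over $\theta$ to $O(R/\Theta)=O(G/n)$. Hence $U'-V'+V=O(G/n)$, and we integrate. ∎

**Lemma 6.2.** *For every test profile and all widths $x_1,x_2$, we have $\Pr[W]\approx x_1x_2/(2q)^2$.*

*Proof:* We first reduce to $g=0$. Summing (1) over consecutive values of $c$, in both directions, gives

$$\mathbb E[u_0|_{c=R}-u_0|_{c=0}]=R\Pr[W]+O(1).\tag{8}$$

Replacing $g_0$ by 0 changes the left side by $O(G)$. It therefore changes $\Pr[W]$ by $O(1/n)$.

To replace a spoke's $g_i$ by 0, apply Lemma 6.1 with the hub's choices $c=R$ and $c=0$. At width $\gamma$, the event $W$ is rare by Lemma 4.2(b). So (8) gives $U(\gamma)=O(G)$. Since $V=O(G)$, we get $U(x_i)=O(G)$. By (8) again, $\Pr[W]$ changes by $O(1/n)$.

Now let $g=0$, so that the main parts do not depend on $t_1,t_2$. Let $Z=1$ if $i=2$, and $Z=\mathbf 1_{W_2}$ if $i=1$. For a fixed position $p$, put $Q(p)=\mathbb E_{\langle J_i;p\rangle}[ZI_{J_i}]$. Let $x'=x_i-\gamma$.

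Apply Lemma 4.1 to $Z\mathbf 1_{W_i}$ in the settings $[J_i;t_i,t_i+x_i]$ and $[J_i;t_i+x',t_i+x_i]$, and subtract. The expectation in the second setting is $O(1/n)$ by Lemma 4.2(b). In the two remaining single settings, the hub rarely holds $\tau_i$, by Lemma 4.2(a) and (c). Thus

$$\mathbb E[Z\mathbf 1_{W_i}]\approx\mathbb E[Q(t_i)-Q(t_i+x')]=\frac1{2q}\Big(\int_{-q}^{-q+x'}Q-\int_q^{q+x'}Q\Big).$$

For $i=2$, the ratio shows that $Q=1-O(\alpha e^{-q})$ in the first integral and $Q=O(\alpha e^{-q})$ in the second. Since $\alpha e^{-q}=o(1/n)$, we obtain $\Pr[W_2]\approx x_2/2q$ for every setting of line 1.

For $i=1$, the same estimates hold for $\mathbb EI_{J_1}$ when line 2 is pure. By Lemma 4.2(c), they hold up to $O(1/n)$ when line 2 is a window. So $Q\approx x_2/2q$ in the first integral and $Q\approx0$ in the second. ∎

From now on, both widths are $\delta$ unless stated otherwise. Define

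$$\pi=(\delta/2q)^2=q^{-12}/4,\qquad \mathcal E_g[Y]=\mathbb E[Y\mathbf 1_W]/\pi,\qquad v_i(g)=\mathbb E[u_i/\rho_i]/\pi .$$

By Lemma 6.2, $\mathcal E_g[1]=1+O(q^{-8})$. The potential is

$$\Phi(g)=v_0(g)-v_0(0,g_1,g_2)\ge0.$$

**Lemma 6.3.** *For all test profiles $g$ and $(g_i',g_{-i})$,*

$$\Phi(g_i',g_{-i})\le\Phi(g)+\mathcal E_g[(g_i'-g_i)(S_i)]+O(1).\tag{9}$$

*Moreover, $\Phi(g)\le\mathrm{OPT}(g)+O(1)$, where $\mathrm{OPT}(g)$ is the least cost of a partition of $M$.*

*Proof:* Changing $g_i$ affects agent $i$ only when she is active and holds a main element. By (1) and Lemma 5.2(a),

$$v_i(g_i',g_{-i})\le v_i(g)+\mathcal E_g[(g_i'-g_i)(S_i)]+O\Big(\frac{Gq}{n\pi}\Big).\tag{10}$$

The error is $O(1)$. This proves (9) for $i=0$.

For a spoke $i$, apply Lemma 6.1 with the hub's choices $g_0,0$ and the spoke's choices $g_i',g_i$. By (1) and Lemmas 5.2(a) and 6.2, at width $x$ both $\mathbb E|\Delta\Delta u_0|$ and $\mathbb E|e^{t_i+x}\Delta\Delta u_i|$ are

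$$O\big(G(\pi x/\delta+q/n)\big).$$

Hence $U(\gamma)$, $V(\gamma)$ and $\int_\gamma^\delta V$ are all $O(\pi)$, and so $U(\delta)=V(\delta)+O(\pi)$. Replacing $e^{t_i+\delta}$ by $1/\rho_i$ changes $V(\delta)$ by $O(\delta G\pi)=O(\pi)$. Therefore

$$\Delta\Delta v_0=\Delta\Delta v_i+O(1).$$

The left side equals $\Phi(g_i',g_{-i})-\Phi(g)$. In view of (10), it remains to show that $v_i$ varies by only $O(1)$ with $g_i$ when $g_0=0$.

Every such profile is null. By (10), moving $g_i$ from 0 to $\chi_M$ raises $v_i$ by $O(1)$. At $g_i=\chi_M$, Lemma 5.2(b) shows that spoke $i$ holds a main element on $W$ with probability $O(q/n)$. So moving on to any other test function raises $v_i$ by $O(1)$ more. Since $v_i$ is smallest at $g_i=0$, this proves (9).

For the last assertion, let $(M_0,M_1,M_2)$ be an optimal partition, and put $g_i^*=G\chi_{M\setminus M_i}$. Then $g_i-g_i^*\le g_i(M_i)$ everywhere. Three applications of (9) give

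$$\Phi(g)\le\Phi(g^*)+\mathrm{OPT}(g)+O(1).$$

Keep $g_1^*,g_2^*$ fixed, and move the hub's test function from 0 to $\chi_{M\setminus M_0}$ and then to $g_0^*$. The potential starts at 0. By (9), the first move raises it by $O(1)$. The intermediate profile is null, so by Lemma 5.2(b) the second move does too. Thus $\Phi(g^*)=O(1)$. ∎

**Proof of Theorem 1.3:** Let $d=q^3$. For $s\in\{0,\dots,d\}^3$, let $g^s$ be the test profile $(qs_if_i)_i$. Write $\mathrm{OPT}\le q$ for the optimum of $f$.

Suppose that for every $s\in\{1,\dots,d\}^3$, the $f$-optimal partitions have mass at most $1/2$ under $\mathcal E_{g^s}$. Costs are integers, so

$$\mathcal E_{g^s}\Big[\sum_if_i(S_i)\Big]\ge\mathrm{OPT}+\tfrac12-o(1).$$

Averaging (9) over the three agents gives

$$\Phi(g^s)-\frac13\sum_i\Phi(g^{s-\mathbf e_i})\ge\frac q3\Big(\mathrm{OPT}+\tfrac12-o(1)\Big).$$

Start at $(d,d,d)$ and repeatedly decrease a uniformly random coordinate by one, until some coordinate is zero. This takes at most $3d$ steps. The difference of any two coordinates is a martingale with increments at most one, so its final expected absolute value is at most $\sqrt{3d}$. The expected number of steps is therefore $3d-O(\sqrt d)$.

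Since $\Phi\ge0$ and $\mathrm{OPT}/\sqrt d=o(1)$, summing along the walk gives

$$\Phi(g^{(d,d,d)})\ge qd\Big(\mathrm{OPT}+\tfrac12-o(1)\Big).$$

This contradicts the upper bound $qd\cdot\mathrm{OPT}+O(1)$ of Lemma 6.3.

So choose $s\in\{1,\dots,d\}^3$ uniformly and run the mechanism on the random instance for $g^s$. It partitions $M$ optimally with probability at least $\pi/(2d^3)=q^{-21}/8\ge n^{-2}$.

Every test function used in the argument is a multiple of some $f_i$ or some $\chi_U$. This gives the statement about coverage functions. ∎

## 7. THE LOWER BOUNDS

It remains to show that exact optimization is hard for three agents with small integer costs. We use the standard device of hiding a set family in a strictly submodular function (see [17]).

### 7.1. Communication

**Proof of Theorem 1.1:** Let $N=\lfloor\sqrt{q/19}\rfloor$, and let $\mathcal A,\mathcal B$ be families of nonempty subsets of $[N]$. Take $M=E\cup A\cup B$, where $E=\{e_j\}$, $A=\{a_j\}$ and $B=\{b_j\}$ are indexed by $[N]$. For $v\subseteq[N]$, put

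$$T_v=\{a_j:j\notin v\}\cup\{b_j:j\in v\}.$$

For a bundle $S$, let $T=S\setminus E$. Let $o_1$ be the set of $j$ for which $S$ meets $\{e_j,a_j\}$, and $o_2$ the set of $j$ for which it meets $\{e_j,b_j\}$. Define

$$\begin{aligned}
f_0(S)&=\sum_{j,l}\chi_{\{a_j,b_l\}}(S)+|T|(4N-|T|)-\mathbf 1[T=T_v\text{ for some }v\in\mathcal B]+11N^2\chi_E(S),\\
f_1(S)&=7N|o_1|+|o_1|(N-|o_1|)-\mathbf 1[o_1\in\mathcal A]+11N^2\chi_B(S),\\
f_2(S)&=7N|o_2|+11N^2\chi_A(S).
\end{aligned}$$

The quadratics in $|T|$ and $|o_1|$ have increments at least 1 and second difference $-2$. Subtracting an indicator therefore leaves them monotone and submodular. Composition with $S\mapsto o_1$ preserves both properties. All values are at most $19N^2\le q$.

For $v\subseteq[N]$, give $T_v$ to agent 0, the elements $e_j,a_j$ with $j\in v$ to agent 1, and the rest to agent 2. This partition costs

$$11N^2-\mathbf 1[v\in\mathcal A]-\mathbf 1[v\in\mathcal B].$$

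Some partition of this form is optimal. To see this, take any partition that avoids the terms $11N^2$, and let $v=\{j:e_j\in S_1\}$. Compare it with the partition for $v$. Each element of $T_v$ withheld from agent 0 saves her at most $5N$. It also adds an index to $o_1$ or $o_2$, which costs at least $6N$.

Hence the optimum is $11N^2-2$ exactly when $\mathcal A\cap\mathcal B\ne\emptyset$.

Two players holding $\mathcal A$ and $\mathcal B$ can simulate the reduction of Theorem 1.3 with public coins. They repeat it $O(n^2)$ times and check the cost of each output. This decides set disjointness on $2^N-1$ bits with bounded error, which requires $\Omega(2^N)$ bits of communication [13]. So the mechanism needs $2^{\Omega(N)}=2^{\Omega(n^{1/40})}$ bits.

All reported values have $O(n^9)$ bits, so the bound for value queries follows. ∎

### 7.2. Explicit Coverage Costs

**Proof of Theorem 1.2:** Given a graph with $N$ edges, use the same set $M$, and label $a_j,b_j$ with the two endpoints of edge $j$. Let $f_0(S)$ be the number of distinct labels in $S$ plus $2N\chi_E(S)$. Let $f_1=|o_1|+2N\chi_B$ and $f_2=|o_2|+2N\chi_A$. These are coverage functions with values at most $4N$.

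By the comparison above, the optimum is $N$ plus the size of a minimum vertex cover. Apply Theorem 1.3 with $n=(4N)^{20}$. The rounded reports can be sampled in polynomial time to within total variation distance $n^{-3}$. Repeating $O(n^2)$ times and checking costs puts vertex cover in RP. ∎

## 8. DISCUSSION

Three agents are necessary. With two, the reverse auction minimizes the submodular function $f_1(S)+f_2(X\setminus S)$, so VCG runs in polynomial time.

The partition requirement of [9] is also necessary for a bound of this size. Suppose that an element may be bought from several agents. Offer agent $i$ the price $\min_{j\ne i}f_j(\{e\})$ for each element $e$, and buy her largest profit-maximizing bundle. This mechanism is truthful and runs in polynomial time. By submodularity, each element is taken by an agent with the least singleton cost for it.

If $V_i$ is agent $i$'s bundle in an optimal partition, her cost is at most $f_i(V_i)$ plus the total price of $X\setminus V_i$. That is at most $n\cdot\mathrm{OPT}$, so the ratio is at most $kn$. Our proof uses the partition through (3), and it gives no lower bound for this relaxed model.

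We have not optimized the exponents $1/20$ and $1/40$. We leave open whether an efficient truthful-in-expectation mechanism for three agents can have any finite ratio.

## APPENDIX

**Proof of Lemma 2.1:** Before averaging, losses and probabilities are step functions of the $r\le3n^7$ weights. Averaging convolves them with a $C^4$ product density supported on a cube of side $6\eta$. This gives the smoothness.

A derivative of this density of order $l\le4$ has $L^1$ norm $O(\eta^{-l})$, which gives the bound $O(\beta/\eta^2)$. It also has maximum $O(\eta^{-r-l})$. So if a function has mean absolute value at most $\beta$ on the cube, the derivatives of its average up to order four are at most $2^{O(n^7)}\beta$.

By the ratio, the probability that somebody pays $H$ is at most $2^{O(n^2)}/H$ for every value of the noise. This proves the last assertion of the lemma.

For (2), regard the unaveraged loss $u$ and the probability $P=\Pr[S_i\cap U\ne\emptyset]$ as functions of the single weight $z=w_{i,U}+\xi_{i,U}$. By (1),

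$$P(z+\omega)\le\frac{u(z+\omega)-u(z)}{\omega}\le P(z).$$

The integral of $P(z)-P(z+\omega)$ over any interval is at most $\omega$. Hence the difference quotient differs from $P$ by at most $\omega/\eta$ in mean absolute value on the cube. After averaging, this difference and its derivatives are at most $2^{O(n^7)}\omega$.

Finally, $|u|=O(n^7H)$, so the derivatives of the averaged loss up to order four are at most $2^{O(n^7)}H$. Its difference quotient is therefore within $2^{O(n^7)}H\omega$ of its derivative, and this remains true after two further differentiations. This proves (2).

Equation (3) follows from (2), since a shared element goes to exactly one of its two agents unless somebody pays $H$. ∎
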